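\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On the Exponential Convergence of Fictitious Play in Potential Games with Continuous Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper considers continuous-time fictitious play (FP) in potential games with continuous action sets and nonconcave payoffs. The potential is assumed to be separable, as every polynomial is. It is shown that, for arbitrary compact action sets and almost every choice of the players' own-action payoffs, every FP process converges to a single equilibrium at an exponential rate. If the game is given by polynomial or analytic data, then from almost every initial condition the process is unique, and its limit is a pure equilibrium that locally maximizes the potential. The exponent is determined exactly. Results of this kind were previously available for finite games. The main step is to show that a process converging to a mixed equilibrium must approach lower-dimensional manifolds at arbitrarily large exponential rates.
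\end{abstract}

\begin{IEEEkeywords}
Game theory, Learning, Potential games, Fictitious play, Polynomial games, Continuous action sets
\end{IEEEkeywords}

\section{Introduction}
The agents in an engineered system usually choose real quantities, such as a transmit power, a position, or a division of traffic among routes. When their interaction is modeled as a potential game \cite{MS}, the potential is often nonconcave. The game may then have mixed equilibria and unstable pure equilibria alongside the local optima sought by the designer. Before a learning process is used to control such a system, one needs to know which of these it selects, and how quickly.

For fictitious play (FP) \cite{Brown} in \emph{finite} potential games, both questions have been answered generically. FP approaches the set of Nash equilibria \cite{MS2,Harris}, and Harris conjectured that in continuous time it does so exponentially fast.\footnote{We use the autonomous time scale. A rate $e^{-\lambda t}$ corresponds to $s^{-\lambda}$ on the original time scale $s=e^t$.} Swenson, Murray and Kar showed that almost every finite potential game is regular \cite{SMKreg}, and that in a regular game almost every initial condition leads to a pure equilibrium \cite{SMK}. From this, Swenson and Kar deduced convergence at the rate $e^{-t}$ \cite{SK}. Continuous potential games were explicitly left for future work in \cite{SMK}.

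The main contribution of this paper is such a theory for \emph{separable} potential games \cite{DKS,SOP}, those in which the potential is a finite sum of products of functions of the individual actions. We assume neither concave payoffs nor convex action sets. The interaction between players is arbitrary, and only the part of each payoff that depends on the player's own action is taken to be generic. We show that every FP process then converges exponentially to a single equilibrium. If the data are polynomial or analytic, we show that from almost every initial condition the process is unique and converges to a pure equilibrium which is a strict local maximizer of the potential, with an explicit exponent in $(0,1]$. Theorem~\ref{thm:main} gives the precise statement.

The proof for finite games rests on two facts, and both fail here. First, the best response is constant near a regular pure equilibrium of a finite game. With continuous actions it is not, and even a strict equilibrium may be unstable. Second, at a regular mixed equilibrium of a finite game, the Hessian of the potential along the face of best responses is nonsingular. This forces a convergent process to reach the indifference set in finite time. With continuous actions this Hessian can vanish on an open set of games (Example~\ref{ex:mixed}). The stable manifold theorem is of no help at such a point, because the FP vector field is discontinuous there.

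To overcome the second difficulty, we observe that the \emph{inverse} of the FP vector field is smooth near a generic mixed equilibrium. We use it to construct a manifold of approximate solutions, accurate to any prescribed order. A Lyapunov function then shows that every process converging to the equilibrium approaches this manifold faster than FP can contract volume. The use of volume contraction is due to \cite{SMK}. The manifold is built in the way one approximates a center manifold \cite{Carr}, and the Lyapunov function is modeled on the relative entropy method \cite{Dafermos}.

Earlier results for continuous action sets are of a different kind. Best-response dynamics in pure actions have been analyzed in concave--convex zero-sum games \cite{HS} and, recently, in concave games \cite{Concave}, where exponential convergence is obtained for a class of concave potential games. The mixed-strategy learning rule of \cite{PML} uses smoothed responses and approaches a set of smoothed equilibria. Saddle avoidance is known for gradient play \cite{MRS} and for proximal methods \cite{DD}, whose updates are smooth near the saddle. We know of no earlier result on generic convergence of FP to pure equilibria in nonconcave continuous games.

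Section~\ref{sec:prelim} introduces the games and the learning process. Section~\ref{sec:regular} defines regularity and shows that it is generic. Section~\ref{sec:fp} analyzes FP in regular games. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
There are $N\ge2$ players. Player $i$ has a compact metric action set $Y_i$ and a continuous utility $u_i$ on $Y:=\prod_jY_j$. The game is a (weighted) potential game if there are a function $u:Y\to\R$ and weights $w_i>0$ with
\[
u_i(y_i',y_{-i})-u_i(y)=w_i\big(u(y_i',y_{-i})-u(y)\big)\qquad\text{for all } i,\ y,\ y_i'.
\]

\begin{mydef}
A potential game is \emph{separable} if
\[
u(y)=U\big(f_1(y_1),\dots,f_N(y_N)\big),
\]
where each $f_i:Y_i\to\R^{\kappa_i}$ is continuous and $U$ is affine in each of its $N$ vector arguments. We put
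\[
X_i:=\operatorname{conv}f_i(Y_i),\qquad X:=\textstyle\prod_iX_i,\qquad \kappa:=\sum_i\kappa_i .
\]
The game is \emph{tame} if each $X_i$ is subanalytic.
\end{mydef}

We discard affinely dependent components of $f_i$, so that $X$ has nonempty interior in $\R^\kappa$. We also identify actions that have the same image under $f_i$.

By Carath\'eodory's theorem, the game is tame if $Y_i$ and $f_i$ are semialgebraic, or if $Y_i$ is a compact subanalytic set and $f_i$ is analytic near it. Finite games are tame. So are polynomial games on polytopes, spheres, rotation groups and finite unions of these; in that case $f_i$ is a list of monomials.

A mixed strategy of player $i$ is a probability measure $\mu_i$ on $Y_i$. Its moment vector $x_i=\int f_i\,d\mu_i$ ranges over $X_i$, and the expected potential under independent mixing is $U(x)$. Incentives therefore depend on mixed strategies only through $x\in X$. Let $h_i$ and $h$ be the support functions of $X_i$ and $X$, so that
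\[
h(p)=\max_{b\in X}p\cdot b,\qquad \partial h(p)=\arg\max_{b\in X}p\cdot b .
\]
The partial gradient $\nabla_iU(x)$ does not depend on $x_i$, and the joint best response is
\[
\BR(x)=\partial h(\nabla U(x)).
\]
The set of Nash equilibria is $\NE:=\{x\in X:x\in\BR(x)\}$. It contains the maximizers of $U$ on $X$. An equilibrium $x^*$ is \emph{strict} if $\BR(x^*)=\{x^*\}$. A strict equilibrium is pure: each player has a unique optimal action $y_i^*$, and $x_i^*=f_i(y_i^*)$.

To express genericity, we fix $(Y_i,f_i)_{i=1}^N$ and an \emph{arbitrary} $U_0$ that is affine in each argument. We let $\Gamma_\theta$ be a game with
\begin{equation}\label{eq:family}
U(x)=U_0(x)+\theta\cdot x,\qquad\theta\in\R^\kappa .
\end{equation}
The parameter $\theta$ adds to each utility a term that depends only on that player's own action. It leaves the interaction structure, for example a network, unchanged.

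We write $|\cdot|$ for the Euclidean norm, $d(\cdot,\cdot)$ for Euclidean distance, and $\calL^\kappa$ for Lebesgue outer measure. The constant $C$ does not depend on the FP process under consideration, whereas $c$ may. Both may change from line to line.

\subsection{Fictitious Play}
In FP each belief $\mu_i$ moves toward a best response at unit rate. In terms of moments this reads as follows.

\begin{mydef}
An \emph{FP process} from $x_0\in X$ is an absolutely continuous map $\vx:[0,\infty)\to X$ with $\vx(0)=x_0$ and
\[
\dot\vx(t)\in\BR(\vx(t))-\vx(t)\quad\text{for almost every }t .
\]
\end{mydef}

``Almost every initial condition'' refers to $\calL^\kappa$ on $X$. Define the gap
\[
G(x):=\max_{b\in X}\nabla U(x)\cdot(b-x)\ge0 .
\]
Every FP process is Lipschitz with constant $\operatorname{diam}X$ and satisfies
\begin{equation}\label{eq:ascent}
\tfrac{d}{dt}U(\vx(t))=G(\vx(t)).
\end{equation}
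We will also use the elementary fact that an $\ell$-Lipschitz function $g\ge0$ on $[t,\infty)$ satisfies
\begin{equation}\label{eq:cube}
g(t)^3\le3\ell\int_t^\infty g(s)^2\,ds .
\end{equation}

\section{Regular Potential Games}\label{sec:regular}
Let $\beta(\zeta)$ be the point of $X$ nearest to $\zeta\in\R^\kappa$, and let $\pi(\zeta):=\zeta-\beta(\zeta)$. Both maps are $1$-Lipschitz. They give Minty's parametrization \cite{Minty} of the graph of $\partial h$:
\[
b\in\partial h(p)\iff(b,p)=(\beta(\zeta),\pi(\zeta))\ \text{ for }\zeta=b+p .
\]
In particular, each fiber $\pi^{-1}(p)=p+\partial h(p)$ is convex. The map $\beta$ is the gradient of a convex function and acts on each player's block separately. Hence $D\beta$, where it exists, is symmetric and block diagonal, with $0\preceq D\beta\preceq I$. Put
\[
\Psi(\zeta):=\pi(\zeta)-\nabla U_0(\beta(\zeta)).
\]
The equilibria of $\Gamma_\theta$ are the points $x^*=\beta(\zeta^*)$ with $\Psi(\zeta^*)=\theta$. Here $\zeta^*=x^*+p^*$ and $p^*:=\nabla U(x^*)$.

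\begin{mydef}\label{def:regular}
An equilibrium $x^*$ is \emph{regular} if $\beta$ is differentiable at $\zeta^*$ and the matrix
\[
A:=D\Psi(\zeta^*)=I-B-HB,\qquad B:=D\beta(\zeta^*),\quad H:=D^2U(x^*),
\]
is invertible. It is \emph{smoothly regular} if, in addition, $\beta$ is $C^\infty$ and $D\pi$ has constant rank near $\zeta^*$. A game is (smoothly) regular if all of its equilibria are.
\end{mydef}

The next theorem is a Sard-type argument in the manner of Harsanyi \cite{Harsanyi}. For semialgebraic data, closely related statements appear in \cite{DIL}.

\begin{theorem}\label{thm:generic}
For almost every $\theta$ the game $\Gamma_\theta$ is regular. In the tame case it is smoothly regular for almost every $\theta$.
\end{theorem}
\begin{proof}
The map $\Psi:\R^\kappa\to\R^\kappa$ is Lipschitz, so it takes null sets to null sets. By Rademacher's theorem, $\beta$ is differentiable off a null set. By the area formula, the points at which $D\Psi$ exists and is singular have a null image \cite{EG}. This proves the first claim.

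In the tame case $\beta$ is globally subanalytic. It is therefore analytic, with $D\pi$ of locally constant rank, off a closed set of dimension less than $\kappa$ \cite{vdDM}. That set also has a null image under $\Psi$.
\end{proof}

Regularity gives an error bound without any smoothness assumption on $X$.

\begin{lemma}\label{lem:error}
In a regular game $\NE$ is finite, and $d(x,\NE)^2\le C\,G(x)$ for all $x\in X$.
\end{lemma}
\begin{proof}
Since $\Psi(\zeta)-\zeta$ is bounded, $\Psi^{-1}(\theta)$ is compact. Near each of its points $\zeta^*$, invertibility of $A$ gives $|\zeta-\zeta^*|\le C|\Psi(\zeta)-\theta|$. So $\Psi^{-1}(\theta)$ is finite. By compactness,
\begin{equation}\label{eq:subreg}
d(\zeta,\Psi^{-1}(\theta))\le C|\Psi(\zeta)-\theta|
\end{equation}
on any fixed bounded set.

Given $x\in X$, put $\zeta=x+\nabla U(x)$ and $b=\beta(\zeta)$. The projection inequality $(\zeta-b)\cdot(x-b)\le0$ gives
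\[
|x-b|^2\le\nabla U(x)\cdot(b-x)\le G(x).
\]
Moreover, $\Psi(\zeta)-\theta=x-b+\nabla U(x)-\nabla U(b)=O(|x-b|)$. Since $\beta$ is $1$-Lipschitz, \eqref{eq:subreg} gives $d(b,\NE)\le C|x-b|$. Hence $d(x,\NE)\le C|x-b|$.
\end{proof}

Near a smoothly regular equilibrium, let $L_\zeta:=\ker D\pi(\zeta)$, and let $P_\zeta$ be the orthogonal projection onto $L_\zeta$. It depends smoothly on $\zeta$ because the rank is constant. Write $L:=L_{\zeta^*}=\ker(I-B)$ and $P:=P_{\zeta^*}$.

\begin{lemma}\label{lem:local}
Let $x^*$ be a smoothly regular equilibrium.\\
(i) If $L=\{0\}$, then $x^*$ is strict, $h$ is $C^\infty$ near $p^*$, and $D^2h(p^*)=B(I-B)^{-1}$.\\
(ii) If $L\ne\{0\}$, then $x^*$ is not strict. In this case, for all $\zeta$ near $\zeta^*$, all $p$ near $p^*$ and all $b\in\partial h(p)$, the differences $\Delta p=p-\pi(\zeta)$ and $\Delta b=b-\beta(\zeta)$ satisfy
\begin{equation}\label{eq:mono}
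|P_\zeta\Delta p|+|D\beta(\zeta)\Delta p|^2+|(I-P_\zeta)\Delta b|^2\le C\,\Delta p\cdot\Delta b .
\end{equation}
\end{lemma}

Note that in (ii) the best response $b$ need not be close to $x^*$.

\begin{proof}
(i) Here $\pi$ is a local diffeomorphism at $\zeta^*$. For $p$ near $p^*$, the convex set $\pi^{-1}(p)$ has an isolated point, so it is a singleton. Thus $\nabla h=\beta\circ\pi^{-1}$ near $p^*$, and the claims follow.

(ii) Let $O$ be an open ball about $\zeta^*$ on which $\pi$ is smooth and of constant rank. For $\zeta\in O$, the set $\pi^{-1}(\pi(\zeta))\cap O$ is a submanifold, closed in $O$, with tangent space $L_\zeta$ at $\zeta$. It is also convex, so it equals $(\zeta+L_\zeta)\cap O$. Hence there is $\rho>0$ such that, for $\zeta$ near $\zeta^*$,
\begin{equation}\label{eq:face}
\beta(\zeta)+w\in\partial h(\pi(\zeta))\qquad\text{whenever }w\in L_\zeta,\ |w|\le\rho .
\end{equation}
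In particular $x^*$ is not strict, and $P_\zeta\pi(\zeta)=0$.

Write $\bar b=\beta(\zeta)$ and $\bar p=\pi(\zeta)$. Then $\Delta p\cdot\Delta b=a_1+a_2$, where
\[
a_1:=p\cdot(b-\bar b)\ge0,\qquad a_2:=\bar p\cdot(\bar b-b)\ge0 .
\]
By \eqref{eq:face} and the optimality of $b$, we have $a_1\ge\rho|P_\zeta p|=\rho|P_\zeta\Delta p|$.

Next, for small $w\in\R^\kappa$, put $b_w=\beta(\zeta+w)$ and $p_w=\pi(\zeta+w)$. The points $b,\bar b,b_w$ maximize over $X$ the linear forms $p,\bar p,p_w$, respectively. Therefore
\begin{align*}
a_1&\ge p\cdot(b_w-\bar b)\ge(p-p_w)\cdot(b_w-\bar b)\ge w\cdot D\beta(\zeta)\Delta p-C|w|^2,\\
a_2&\ge\bar p\cdot(b_w-b)\ge(p_w-\bar p)\cdot(b-b_w)\ge w\cdot D\pi(\zeta)\Delta b-C|w|^2 .
\end{align*}
The last step in each line uses Taylor's formula and the boundedness of $\Delta p$ and $\Delta b$. Take $w$ to be a small fixed multiple of $D\beta(\zeta)\Delta p$ in the first line, and of $D\pi(\zeta)\Delta b$ in the second. This gives $|D\beta(\zeta)\Delta p|^2\le Ca_1$ and $|D\pi(\zeta)\Delta b|^2\le Ca_2$. Finally, the nonzero eigenvalues of $D\pi(\zeta)$ are bounded away from zero, so $|(I-P_\zeta)\Delta b|\le C|D\pi(\zeta)\Delta b|$.
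\end{proof}

\section{Fictitious Play in Regular Potential Games}\label{sec:fp}
\subsection{Convergence of Every Process}

\begin{proposition}\label{prop:exp}
For each regular game there is $\alpha>0$ such that every FP process converges to an equilibrium $x^*$, with $|\vx(t)-x^*|\le ce^{-\alpha t}$.
\end{proposition}
\begin{proof}
By \eqref{eq:ascent} and Lemma~\ref{lem:error}, $d(\vx(t),\NE)^2$ is integrable. By \eqref{eq:cube} it tends to zero. Since $\NE$ is finite, $\vx(t)$ converges to a single $x^*\in\NE$, and $|\vx(t)-x^*|^2\le CG(\vx(t))$ for large $t$.

Let $W(t):=U(x^*)-U(\vx(t))\ge0$. For large $t$, Taylor's formula gives
\[
W\le\nabla U(\vx)\cdot(x^*-\vx)+C|\vx-x^*|^2\le C_1G(\vx)=-C_1\dot W,
\]
where $C_1$ depends only on the game. Hence
\[
\int_t^\infty|\vx(s)-x^*|^2\,ds\le CW(t)\le ce^{-t/C_1}.
\]
By \eqref{eq:cube}, the claim holds with $\alpha=1/(3C_1)$.
\end{proof}

\subsection{Uniqueness and Contraction of Volume}
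A player's best response does not depend on that player's own state, so the FP vector field formally has divergence $-\kappa$. This observation was exploited for finite games in \cite{SMK}. The next proposition justifies it for tame games. Step 3 of its proof is an avoidance argument of the type used in \cite{Aizenman}.

\begin{proposition}\label{prop:volume}
In the tame case, for almost every $\theta$ there is a set $\Omega\subset X$ with $\calL^\kappa(X\setminus\Omega)=0$ such that the FP process from each $x_0\in\Omega$ is unique. Moreover, for all $t\ge0$ and $S\subset\R^\kappa$,
\begin{equation}\label{eq:volume}
\calL^\kappa\{x_0\in\Omega:\vx(t)\in S\}\le e^{\kappa t}\calL^\kappa(S).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the bound holds until uniqueness is lost.}
Let $h_i^\varepsilon$ be a mollification of $h_i$ at scale $\varepsilon$. The point $\nabla h_i^\varepsilon(p_i)$ lies in $X_i$ and maximizes $p_i\cdot b_i$ over $X_i$ up to an error $O(\varepsilon)$. The smooth system
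\[
\dot x_i=\nabla h_i^\varepsilon(\nabla_iU(x))-x_i,\qquad i=1,\dots,N,
\]
leaves $X$ forward invariant and has divergence $-\kappa$. Its flow $\phi^\varepsilon_t$ thus multiplies volume by $e^{-\kappa t}$. By the Arzel\`a--Ascoli theorem and weak convergence of the velocities, every sequence $\varepsilon\to0$ has a subsequence along which the trajectory from $x_0$ converges locally uniformly to an FP process.

Let $T(x_0)\in[0,\infty]$ be the largest time up to which all FP processes from $x_0$ agree. For $t\le T(x_0)$ it follows that $\phi_t^\varepsilon(x_0)\to\vx(t)$. Fatou's lemma now gives, for open $S$,
\begin{equation}\label{eq:volT}
\calL^\kappa\{x_0\in X:T(x_0)\ge t,\ \vx(t)\in S\}\le e^{\kappa t}\calL^\kappa(S).
\end{equation}
By outer regularity, \eqref{eq:volT} holds for every $S$. It remains to prove that $T=\infty$ almost everywhere.

\emph{Step 2: where uniqueness can be lost.}
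We may restrict $\theta$ to a ball, so that $\nabla_iU(X)$ stays in a fixed open ball of $\R^{\kappa_i}$. The map $\nabla h_i$ is bounded and subanalytic. Analytic stratification \cite{vdDM} and the Puiseux theorem with parameters \cite{Pawlucki} partition that ball into finitely many analytic manifolds, called strata, with two properties:
\begin{itemize}
\item On the open strata, $h_i$ is analytic.
\item Near each point of a stratum of codimension one, there are analytic coordinates $(s,\omega)\in\R\times\R^{\kappa_i-1}$ and an integer $n\ge1$ such that the stratum is $\{s=0\}$ and, on either side of it, $\nabla h_i$ is a function of $(|s|^{1/n},\omega)$ that is analytic up to $s=0$.
\end{itemize}
In particular, in these coordinates $\nabla h_i$ is Lipschitz in $\omega$, uniformly in $s\ne0$.

By the parametric transversality theorem, for almost every $\theta$ the map $x\mapsto\nabla U_0(x)+\theta$ is transversal to every product of strata. Fix such a $\theta$. Say that $x$ has type $j$ if $\nabla U(x)$ lies in a product of codimension $j$. The points of type $j\ge2$ lie in finitely many submanifolds of codimension at least two. Near a point of type $0$ the FP vector field is smooth, so solutions are locally unique.

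At a point of type $1$, exactly one player $i$ has $\nabla_iU(x)$ in a stratum of codimension one. The function $\sigma(x):=s(\nabla_iU(x))$ has nonzero gradient there and does not depend on $x_i$. The other players' best responses are smooth nearby. Hence, along \emph{every} FP process near this point,
\[
\tfrac{d}{dt}\sigma(\vx)=\nu(\vx),\qquad
\nu(x):=\sum_{j\ne i}\nabla_j\sigma(x)\cdot\big(\nabla h_j(\nabla_jU(x))-x_j\big),
\]
and $\nu$ is smooth. Suppose that $\nu\ne0$ at the point. Then we may use $s=\sigma(\vx)$ as the independent variable and obtain $dx/ds=F(s,x)/\nu(x)$. Here $F$ is the FP vector field, with the response of player $i$ written as a function of $(s,\omega(\nabla_iU(x)))$. The right side is Lipschitz in $x$, uniformly in $s\ne0$. So $x(s)$ is unique, and so is $t(s)=\int ds/\nu(x(s))$.

Thus, if $T(x_0)<\infty$, the point $\vx(T(x_0))$ either has type at least $2$, or has type $1$ with $\nu=0$.

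\emph{Step 3: such points are almost never reached.}
These points are covered by countably many compact sets $K$, each lying either in a submanifold of codimension at least two, or in $\{\sigma=\nu=0\}$ for one chart. Let $K_\rho$ be the set of points from which some FP process reaches $K$ within time $\rho$. In the first case, $K_\rho$ lies within distance $C\rho$ of $K$. In the second, $|\nu|\le C\rho$ along the way, so $|\sigma|\le C\rho^2$ on $K_\rho$. In both cases $\calL^\kappa(K_\rho)\le C\rho^2$ for small $\rho$.

Suppose that $T(x_0)\le T_0$ and $\vx(T(x_0))\in K$. Then $\vx(j\rho)\in K_\rho$ for $j=\lfloor T(x_0)/\rho\rfloor$. By \eqref{eq:volT}, the set of such $x_0$ has measure at most
\[
(T_0/\rho+1)\,e^{\kappa T_0}\,C\rho^2 .
\]
Let $\rho\to0$, and take the union over all $K$ and all integers $T_0$. This shows that $\Omega:=\{T=\infty\}$ has full measure.
\end{proof}

\subsection{Processes Converging to Mixed Equilibria}
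The following example shows why the argument for finite games does not carry over.

\begin{example}\label{ex:mixed}
Let $Y_1=\{-1,1\}$, $Y_2=[-1,1]$ and $u=y_1y_2-y_2^2$, with $f_1=y_1$ and $f_2=(y_2,y_2^2)$. There is an equilibrium in which player 1 mixes evenly and player 2 plays $0$. It is smoothly regular, with $B=\operatorname{diag}(1,\tfrac13,0)$, and so it persists under perturbation. Since only one player mixes, $U$ is constant on the face $\BR(x^*)$. Along this face $G=x_1^2/4$. In contrast, the argument of \cite{SMK} needs a nonsingular Hessian on the face, which makes $G$ grow linearly there.
\end{example}

For the rest of this section, $x^*$ is a non-strict equilibrium of a smoothly regular game, so that $L\neq\{0\}$. Since $A$ is invertible, the equation
\begin{equation}\label{eq:implicit}
\pi(\zeta)=\nabla U(\beta(\zeta)-v)
\end{equation}
has a smooth solution $\zeta=Z(v)$ for small $v\in\R^\kappa$, with $Z(0)=\zeta^*$. Define
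\[
\chi(v):=\beta(Z(v))-v .
\]
Then $v\in\partial h(\nabla U(\chi(v)))-\chi(v)$, so $\chi$ is a smooth local inverse of the FP vector field. The point $\chi(v)$ may lie outside $X$. This is harmless, because $U$ is a polynomial on all of $\R^\kappa$.

Differentiating \eqref{eq:implicit} gives $J:=D\chi(0)=-BA^{-1}H-I$. Since $A^\top B=BA$, the matrix $BA^{-1}=(A^\top)^{-1}B$ is symmetric. It follows that
\begin{equation}\label{eq:J}
J^\top H=HJ,\qquad A^\top J=-(I-B),\qquad\text{where }A^\top=I-B-BH .
\end{equation}
In particular $\ker J=L$. Split $\R^\kappa=E_0\oplus E_1$, where $E_0:=\ker J^\kappa$ and $E_1:=\operatorname{range}J^\kappa$. Then $J$ is nilpotent on $E_0$ and invertible on $E_1$. As $L\subset E_0$, we have $\dim E_1<\kappa$.

\begin{lemma}\label{lem:linear}
For all $\eta\in E_0$ and $\xi\in E_1$,
\[
\text{(i) }\ \eta\cdot H\xi=0,\qquad
\text{(ii) }\ |\eta|\le C|BH\eta|,\qquad
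\text{(iii) }\ |\eta\cdot H\eta|\le C|\eta|\,|PH\eta| .
\]
\end{lemma}
\begin{proof}
(i) Write $\xi=J^\kappa\xi'$. By \eqref{eq:J}, $\eta\cdot H\xi=J^\kappa\eta\cdot H\xi'=0$.

(ii) If $BH\eta=0$, then $A^\top\eta=(I-B)\eta$, and \eqref{eq:J} gives $J\eta=-\eta$. Nilpotency forces $\eta=0$. So $BH$ is injective on $E_0$.

(iii) We first show that $J^2=0$ on $E_0$. It suffices to show that $J^3z=0$ implies $J^2z=0$. Put $a=HJ^2z$ and $a'=Jz+J^2z$. The first identity in \eqref{eq:J} gives $a\cdot a'=0$. The second, applied to $Jz$, gives $Ba=(I-B)a'$. Hence $w=a+a'$ satisfies $Bw=a'$ and $(I-B)w=a$, so that $w\cdot B(I-B)w=0$. Since $B(I-B)\succeq0$, we get $Ba=B(I-B)w=0$. By (ii), $J^2z=0$.

Now let $\eta\in E_0$ satisfy $PH\eta=0$. Since $PB=P$, we have $PA^\top\eta=0$, that is, $A^\top\eta\in\operatorname{range}(I-B)$. By \eqref{eq:J}, $\eta=J\eta'$ for some $\eta'$, which necessarily lies in $E_0$. Thus $\eta\cdot H\eta=\eta'\cdot HJ^2\eta'=0$.

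Finally, write an arbitrary $\eta\in E_0$ as $\eta_1+\eta_2$, with $\eta_1\in E_0\cap\ker PH$ and $\eta_2$ orthogonal to that subspace. Then $|\eta\cdot H\eta|\le C|\eta||\eta_2|$ and $|\eta_2|\le C|PH\eta|$.
\end{proof}

The next lemma provides a manifold to which the FP velocity is tangent up to high order.

\begin{lemma}\label{lem:slow}
For every integer $k\ge2$ there are polynomial maps $V:E_1\to\R^\kappa$ and $R:E_1\to E_1$, with $V(\xi)=\xi+O(|\xi|^2)$, such that $\gamma:=\chi\circ V$ satisfies
\begin{equation}\label{eq:slow}
D\gamma(\xi)R(\xi)=V(\xi)+O(|\xi|^k).
\end{equation}
\end{lemma}
\begin{proof}
Let $J_1:=J|_{E_1}$. We seek
\[
V(\xi)=\xi+\sum_{j=2}^{k-1}V_j(\xi),\qquad R(\xi)=J_1^{-1}\xi+\sum_{j=2}^{k-1}R_j(\xi),
\]
where $V_j:E_1\to E_0$ and $R_j:E_1\to E_1$ are homogeneous of degree $j$. The linear terms in \eqref{eq:slow} agree. The terms of degree $j$ agree if
\[
JR_j(\xi)+J\,DV_j(\xi)J_1^{-1}\xi-V_j(\xi)=g_j(\xi),
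\]
where $g_j$ is determined by $\chi$ and the terms of lower degree.

The $E_1$-component of this equation determines $R_j$. Its $E_0$-component prescribes $(\mathcal N-I)V_j$, where $\mathcal N$ is the composition of two commuting operators on $E_0$-valued homogeneous polynomials. One is differentiation along the linear field $J_1^{-1}\xi$, and the other is multiplication by $J|_{E_0}$. The latter is nilpotent, hence so is $\mathcal N$. Thus $\mathcal N-I$ is invertible and $V_j$ exists.
\end{proof}

\begin{proposition}\label{prop:fast}
For every $M>0$ there is a compact subset $\calM$ of a smooth submanifold of dimension less than $\kappa$ such that every FP process converging to $x^*$ satisfies
\[
d(\vx(t),\calM)\le ce^{-Mt}.
\]
\end{proposition}
\begin{proof}
Let $\alpha$ be as in Proposition~\ref{prop:exp}. Apply Lemma~\ref{lem:slow} with $k$ so large that $k\alpha>3M$. Since $D\gamma(0)=J|_{E_1}$ is injective, $\gamma$ is an embedding near $0$. Let $\calM$ be the image of a small closed ball about $0$ in $E_1$.

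\emph{Step 1: coordinates.}
For small $\xi\in E_1$, put $\zeta=Z(V(\xi))$ and
\[
\bar x:=\gamma(\xi),\qquad\bar b:=\beta(\zeta)=\bar x+V(\xi),\qquad\bar p:=\pi(\zeta)=\nabla U(\bar x).
\]
Let $Q(\xi):=I-P+P_\zeta P$. Then $Q(0)=I$, and $Q(\xi)$ maps $L$ onto $L_\zeta$. The formula
\begin{equation}\label{eq:coords}
x=\gamma(\xi)+Q(\xi)\eta,\qquad(\xi,\eta)\in E_1\times E_0,
\end{equation}
defines smooth coordinates near $x^*$, because its derivative at the origin is $(\xi,\eta)\mapsto J\xi+\eta$.

Let $\vx$ be an FP process converging to $x^*$. We consider only large $t$, and statements about time derivatives hold for almost every such $t$. The coordinates $\xi(t),\eta(t)$ are Lipschitz, and by Proposition~\ref{prop:exp},
\[
\delta:=|\xi|+|\eta|\le ce^{-\alpha t}.
\]
Put $p=\nabla U(\vx)$ and $b=\vx+\dot\vx\in\partial h(p)$. Define
\[
\Delta x=\vx-\bar x,\qquad\Delta p=p-\bar p,\qquad\Delta b=b-\bar b,\qquad q=\Delta p\cdot\Delta b\ge0 .
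\]
Note that
\begin{equation}\label{eq:xdot}
\dot\vx=V(\xi)+\Delta b-\Delta x .
\end{equation}
Our Lyapunov function is the potential relative to $\bar x$,
\[
\Phi:=U(\vx)-U(\bar x)-\bar p\cdot\Delta x .
\]

\emph{Step 2: $\Phi$ is small compared with $q$.}
By smoothness,
\[
\Delta x=\eta+O(\delta|\eta|),\quad\Delta p=H\eta+O(\delta|\eta|),\quad D\beta(\zeta)=B+O(\delta),\quad P_\zeta=P+O(\delta).
\]
Substitute these in \eqref{eq:mono} and use Lemma~\ref{lem:linear}(ii). For small $\delta$ this gives
\begin{equation}\label{eq:q}
|\eta|^2\le Cq,\qquad|PH\eta|\le C(q+\delta|\eta|),\qquad|(I-P_\zeta)\Delta b|^2\le Cq .
\end{equation}
By Lemma~\ref{lem:linear}(iii), $|\eta\cdot H\eta|\le C(|\eta|q+\delta|\eta|^2)\le C\delta q$. Both $\Delta p\cdot\Delta x$ and $2\Phi$ equal $\eta\cdot H\eta+O(\delta|\eta|^2)$. Therefore
\begin{equation}\label{eq:small}
|\Phi|+|\Delta p\cdot\Delta x|\le C\delta q .
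\end{equation}

\emph{Step 3: the motion of $\bar x$.}
Put $r:=\dot\xi-R(\xi)\in E_1$. By \eqref{eq:slow},
\begin{equation}\label{eq:xbardot}
\dot{\bar x}=V(\xi)+D\gamma(\xi)r+O(\delta^k).
\end{equation}
Differentiate \eqref{eq:coords} and compare with \eqref{eq:xdot}. Since $\dot\xi$ is bounded, we obtain
\[
D\gamma(\xi)r+Q(\xi)\dot\eta=\Delta b+O(|\eta|+\delta^k).
\]
Apply $Q(\xi)^{-1}$, followed by the projection onto $E_1$ along $E_0$. This annihilates $Q(\xi)\dot\eta$. It also annihilates $P_\zeta\Delta b$, because $Q(\xi)^{-1}L_\zeta=L\subset E_0$. The resulting coefficient of $r$ is $J|_{E_1}+O(\delta)$, which has a bounded inverse. So \eqref{eq:q} yields
\begin{equation}\label{eq:r}
|r|\le C\big(|(I-P_\zeta)\Delta b|+|\eta|+\delta^k\big)\le C(\sqrt q+\delta^k).
\end{equation}

\emph{Step 4: growth of $\Phi$.}
Direct differentiation gives $\dot\Phi=\Delta p\cdot\dot\vx-\Delta x\cdot D^2U(\bar x)\dot{\bar x}$. By \eqref{eq:xdot} and \eqref{eq:xbardot},
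\[
\dot\Phi=q-\Delta p\cdot\Delta x+V(\xi)\cdot\big(\Delta p-D^2U(\bar x)\Delta x\big)-\Delta x\cdot D^2U(\bar x)D\gamma(\xi)r+O(\delta^k).
\]
The second term is $O(\delta q)$ by \eqref{eq:small}. The third is $O(\delta|\eta|^2)=O(\delta q)$. The fourth equals $-\eta\cdot HJr+O(\delta|\eta||r|)$. Here $\eta\cdot HJr=0$ by Lemma~\ref{lem:linear}(i), so this term is $O(\delta q+\delta^k)$ by \eqref{eq:q} and \eqref{eq:r}. Hence, for large $t$,
\begin{equation}\label{eq:growth}
\dot\Phi\ge\tfrac12q-ce^{-k\alpha t}.
\end{equation}

\emph{Step 5: integration.}
By \eqref{eq:small}, $q/2\ge3M|\Phi|$ for large $t$. So \eqref{eq:growth} gives
\[
\tfrac{d}{dt}\big(e^{3Mt}\Phi\big)\ge-ce^{-(k\alpha-3M)t}.
\]
The right side is integrable, and thus $\Phi(t)\ge-ce^{-3Mt}$. Now integrate \eqref{eq:growth} over $[t,\infty)$ and use $\Phi\to0$:
\[
\int_t^\infty|\eta|^2\,ds\le C\int_t^\infty q\,ds\le C\big(-2\Phi(t)+ce^{-k\alpha t}\big)\le ce^{-3Mt}.
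\]
By \eqref{eq:cube}, $|\eta(t)|\le ce^{-Mt}$. Since $d(\vx,\calM)\le|\Delta x|\le C|\eta|$, the proof is complete.
\end{proof}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $(\Gamma_\theta)$ be any family of separable potential games of the form \eqref{eq:family}. For almost every $\theta\in\R^\kappa$ the following hold.\\
(i) The set $\NE$ is finite. There is $\alpha>0$ such that every FP process converges to an equilibrium $x^*$ and satisfies $|\vx(t)-x^*|\le ce^{-\alpha t}$, with $c$ depending on the process.\\
(ii) Suppose that the games are tame. Then for almost every $x_0\in X$ there is exactly one FP process from $x_0$. Its limit $x^*$ is a strict pure-strategy equilibrium and a strict local maximizer of $U$ on $X$. Moreover,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log|\vx(t)-x^*|=-\lambda,\qquad
\lambda:=1-\lambda_{\max}\big(D^2h(p^*)\,D^2U(x^*)\big)\in(0,1].
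\end{equation}
\end{theorem}

In (ii) the beliefs themselves, and not only their moments, converge weakly to the point masses at the actions $y_i^*$. Indeed, any weak limit point of $\mu_i(t)$ has moment vector $x_i^*$. It is therefore a best response to $x_{-i}^*$, and so it is supported on $y_i^*$.

\begin{proof}
Part (i) follows from Theorem~\ref{thm:generic}, Lemma~\ref{lem:error} and Proposition~\ref{prop:exp}.

For (ii), choose $\theta$ such that $\Gamma_\theta$ is smoothly regular and Proposition~\ref{prop:volume} applies. Each process from $\Omega$ converges to one of finitely many equilibria. We may therefore consider one equilibrium $x^*$ at a time.

Suppose first that $x^*$ is not strict. Take $\calM$ from Proposition~\ref{prop:fast} with $M=\kappa+2$, and let
\[
S_n:=\{x:d(x,\calM)\le e^{-(\kappa+1)n}\}.
\]
Every process converging to $x^*$ has $\vx(n)\in S_n$ for all large integers $n$. Since $\calM$ is a compact subset of a submanifold of positive codimension, $\calL^\kappa(S_n)\le Ce^{-(\kappa+1)n}$. By \eqref{eq:volume},
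\[
\calL^\kappa\{x_0\in\Omega:\vx(n)\in S_n\}\le Ce^{-n}.
\]
By the Borel--Cantelli lemma, only a null set of initial conditions leads to $x^*$.

Suppose next that $x^*$ is strict. By Lemma~\ref{lem:local}, near $x^*$ FP is the smooth differential equation $\dot x=\nabla h(\nabla U(x))-x$. Its linearization is $\Sigma H-I$, where $\Sigma:=D^2h(p^*)=(I-B)^{-1}B\succeq0$. The matrix $\Sigma H$ has the same eigenvalues as $\Sigma^{1/2}H\Sigma^{1/2}$, so they are real. They sum to zero, because $\Sigma$ is block diagonal and the diagonal blocks of $H$ vanish. Hence $\lambda\le1$. Furthermore, $I-\Sigma H=(I-B)^{-1}A^\top$ is invertible. Thus $x^*$ is a hyperbolic rest point, and the largest eigenvalue of its linearization is $-\lambda\ne0$.

We now use the stable and strong stable manifold theorems \cite[Ch.~IX]{Hartman}. If $\lambda<0$, every solution tending to $x^*$ eventually lies in the local stable manifold. If $\lambda>0$, every such solution either satisfies \eqref{eq:rate} or eventually lies in the local strong stable manifold, which may reduce to $\{x^*\}$. In each case the manifold has positive codimension. Applying \eqref{eq:volume} at integer times, we see that it is reached only from a null set.

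Consequently, for almost every $x_0$ the limit is strict, $\lambda>0$, and \eqref{eq:rate} holds. Such a limit is asymptotically stable. If $x\in X\setminus\{x^*\}$ is close to $x^*$, then $G(x)>0$ and the process from $x$ converges to $x^*$. By \eqref{eq:ascent}, $U(x)<U(x^*)$.
\end{proof}

\begin{remark}
In a finite game $h$ is linear near $p^*$ at each strict equilibrium. Then $\dot\vx=x^*-\vx$ for large $t$, and we recover the estimate $|\vx(t)-x^*|\le c(\Gamma,x_0)e^{-t}$ of \cite{SK}. In general, \eqref{eq:rate} gives such an estimate with any exponent below $\lambda$. By uniqueness, the constant again depends on the process only through $x_0$.
\end{remark}

\begin{remark}
With continuous actions the exponent can be arbitrarily small, and the exceptional values of $\theta$ cannot be dispensed with. Let $Y_1=Y_2=[-1,1]$ and $0<a\le2$, and take
\[
u=ay_1y_2-g(y_1)-g(y_2),\qquad g(y)=\tfrac12y^2+\tfrac14y^4 .
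\]
The mean actions obey $\dot m_i=\varphi(am_j)-m_i$, where $j\ne i$ and $\varphi$ is the inverse of $y\mapsto y+y^3$. The origin is a strict equilibrium with $\lambda=1-a$. So every exponent in $(0,1)$ occurs, and for $a>1$ this strict equilibrium is unstable.

For $a=1$ the origin is the only equilibrium. If both means are initially positive, then $m=\min(m_1,m_2)$ satisfies $\dot m\ge\varphi(m)-m\ge-m^3$. Convergence is thus no faster than $t^{-1/2}$ on an open set of initial conditions.
\end{remark}

\section{Conclusions}\label{sec:concl}
The paper extended the generic convergence theory of FP from finite potential games to separable potential games with continuous action sets, with no concavity assumption. For almost every choice of own-action payoffs, all FP processes converge exponentially. In tame games, which include the polynomial games on compact semialgebraic sets, almost every initial condition leads to a pure local maximizer of the potential at the rate \eqref{eq:rate}. Separability was used to make the space of beliefs finite dimensional. We do not know whether analogous results hold without it, or whether tameness is necessary in Theorem~\ref{thm:main}(ii).

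\begin{thebibliography}{99}
\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, pp.~124--143, 1996.
\bibitem{Brown} G. W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}. Wiley, 1951, pp.~374--376.
\bibitem{MS2} D. Monderer and L. S. Shapley, ``Fictitious play property for games with identical interests,'' \emph{J. Econ. Theory}, vol.~68, pp.~258--265, 1996.
\bibitem{Harris} C. Harris, ``On the rate of convergence of continuous-time fictitious play,'' \emph{Games Econ. Behav.}, vol.~22, pp.~238--259, 1998.
\bibitem{SMKreg} B. Swenson, R. Murray, and S. Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol.~124, 2020.
\bibitem{SMK} B. Swenson, R. Murray, and S. Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018. arXiv:1707.06465.
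\bibitem{SK} B. Swenson and S. Kar, ``On the exponential rate of convergence of fictitious play in potential games,'' in \emph{Proc. 55th Allerton Conf.}, 2017, pp.~275--279.
\bibitem{DKS} M. Dresher, S. Karlin, and L. S. Shapley, ``Polynomial games,'' in \emph{Contributions to the Theory of Games I}. Princeton Univ. Press, 1950.
\bibitem{SOP} N. D. Stein, A. Ozdaglar, and P. A. Parrilo, ``Separable and low-rank continuous games,'' \emph{Int. J. Game Theory}, vol.~37, 2008.
\bibitem{Carr} J. Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\bibitem{Dafermos} C. M. Dafermos, ``The second law of thermodynamics and stability,'' \emph{Arch. Ration. Mech. Anal.}, vol.~70, 1979.
\bibitem{HS} J. Hofbauer and S. Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol.~6, 2006.
\bibitem{Concave} ``Continuous best-response dynamics in concave games,'' preprint, arXiv:2612.39751, 2026.
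\bibitem{PML} S. Perkins, P. Mertikopoulos, and D. S. Leslie, ``Mixed-strategy learning with continuous action sets,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{MRS} E. Mazumdar, L. J. Ratliff, and S. S. Sastry, ``On gradient-based learning in continuous games,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy, ``Proximal methods avoid active strict saddles of weakly convex functions,'' \emph{Found. Comput. Math.}, vol.~22, 2022.
\bibitem{Minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, 1962.
\bibitem{Harsanyi} J. C. Harsanyi, ``Oddness of the number of equilibrium points: A new proof,'' \emph{Int. J. Game Theory}, vol.~2, 1973.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
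\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.
\bibitem{Aizenman} M. Aizenman, ``A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$,'' \emph{Duke Math. J.}, vol.~45, 1978.
\bibitem{Pawlucki} W. Paw{\l}ucki, ``Le th\'eor\`eme de Puiseux pour une application sous-analytique,'' \emph{Bull. Polish Acad. Sci. Math.}, vol.~32, pp.~555--560, 1984.
\bibitem{Hartman} P. Hartman, \emph{Ordinary Differential Equations}, 2nd ed. SIAM, 2002.
\end{thebibliography}
\end{document}
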